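\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ql}{\overline{\mathbb{Q}}_\ell}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rk}{\mathrm{rk}}

\title{Deciding polynomial equations and tensor rank over finite fields\\ in deterministic single exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a deterministic algorithm that decides whether $m$ polynomials of degree $\le d$ in $n$ variables ($n,d\ge2$) over a finite field $\F$ have a common zero in $\F^n$, in $d^{O(n\log n)}\poly(m,\log|\F|)$ time. The published algorithms for this problem that are polynomial in $\log|\F|$ are doubly exponential in $n$. As a consequence, for fixed $D$, whether a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ has rank $\le R$ can be decided deterministically in $N^{O(N)}\poly(\log|\F|)$ time, where $N=R\sum_i n_i$. This removes the field size from the base of the running time of exact tensor search. When a solution exists, a zero-error randomized algorithm finds one in the same expected time. The algorithms use exponential space.
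\end{abstract}

\section{Introduction}
A \textit{canonical polyadic decomposition (CPD)} of rank $R$ writes a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ as
\[T=\sum_{0\le r<R}\ \bigotimes_{0\le i<D}(A_i)_{:,r},\qquad A_i\in\F^{n_i\times R},\]
and $\rk(T)$ is the least $R$ for which this is possible. Low-rank CPDs encode fast bilinear algorithms, so it is useful to have search procedures that are \textit{exact}, meaning that a negative answer proves that no CPD exists. Yang \cite{yang} gives such a procedure for finite $\F$. On a concise tensor with $R\ge n_0\ge\dots\ge n_{D-1}$, it uses polynomial space, and its running time is
\[|\F|^{\min\{R,\ \sum_{i\ge2}n_i\}+(R-n_0)\sum_{i\ge1}n_i}\]
up to polynomial factors. That work shrinks the exponent. Our goal is to remove $|\F|$ from the base, under two requirements:
\begin{enumerate}[1.]
\item The running time must be polynomial in $\log|\F|$ for every finite field, including large prime fields.
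\item The decision must be deterministic, so that exactness is kept.
\end{enumerate}

\noindent We do this for arbitrary systems of equations.

\begin{problem}\label{prob}
Given $f_1,\dots,f_m\in\F[x_1,\dots,x_n]$ of degree $\le d$ over a finite field $\F$, decide whether they have a common zero in $\F^n$.
\end{problem}

Over the real and complex numbers, the corresponding problem has long been solvable in single exponential time. Over a large finite field, the general method is that of Huang and Wong \cite{hw}, derandomized by Kayal \cite{kayal}, and it takes $d^{n^{O(n)}}\poly(m,\log|\F|)$ time. The difficulty is that the solutions in $\F^n$ may all lie where conjugate components of the zero set meet. One then has to recurse into the intersection, and each level of recursion can square the degree. We avoid this recursion.

\begin{theorem}\label{thm:main}
For $n,d\ge2$, Problem \ref{prob} can be solved deterministically in $d^{O(n\log n)}\poly(m,\log|\F|)$ time. If a common zero exists, a zero-error randomized algorithm finds one in the same expected time.
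\end{theorem}

\begin{theorem}\label{thm:tensor}
Let $T\in\F^{n_0\times\dots\times n_{D-1}}$ with $\F$ finite and $D\ge2$. Let $R\ge1$ and $N:=R\sum_i\min\{n_i,R\}$. Whether $\rk(T)\le R$ can be decided deterministically in $D^{O(N\log N)}\poly(\prod_in_i,\log|\F|)$ time. If so, a zero-error randomized algorithm finds a rank-$R$ CPD in the same expected time. For $D=3$, the exponential factor is $R^{O(R^2)}$.
\end{theorem}

All implied constants are absolute, and nothing is assumed about smoothness, irreducibility or dimension. A 3-SAT instance on $n$ variables is a cubic system in $n$ variables. So under the Exponential Time Hypothesis, the exponent in Theorem \ref{thm:main} is optimal for $d=3$ up to the factor $O(\log n)$.

For example, take a concise $n\times n\times n$ tensor, $R=2n$, and a prime field with about $2^n$ elements. The bound of \cite{yang} is $2^{\Theta(n^3)}$, the bound of \cite{hw,kayal} is $2^{n^{O(n^2)}}$, and ours is $2^{O(n^2\log n)}$. For this shape and rank, Theorem \ref{thm:tensor} is faster than \cite{yang} once $|\F|$ exceeds a fixed power of $n$. It gains nothing over $\F_2$, and it gives up polynomial space.

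The proof has two parts. First, we construct $d^{O(n\log n)}$ affine subspaces, independent of the equations, one of which cuts the solution set down to the rational points of a curve. The main new tool here is a form of Chebyshev's inequality that remains valid when the random choices come from a small fixed grid (Lemma \ref{grid}). Second, we detect that curve without decomposing the zero set, which may have much larger dimension. In large characteristic, we find it among the singularities of a differential equation.

\subsection{Prior work}
The closest algorithms, and the sources of the ideas that we use, are as follows.
\begin{itemize}
\item Equations over large fields: Huang and Wong's algorithm \cite{hw} is randomized. Kayal's \cite{kayal} is deterministic and polynomial for fixed $n$; we call its two-variable case as a subroutine. The abstract of a talk \cite{talk} announces a deterministic bound $\poly(m\,d^n\log p)$ over prime fields. If valid uniformly in $n$, this would save our factor $\log n$ for those fields. We know of no written proof of it, and the bounds for finite fields in \cite{bsv} are still doubly exponential. Cafure and Matera \cite{cm} give a randomized single exponential algorithm for absolutely irreducible varieties defined by reduced regular sequences over large fields.

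\item Point counting: Lauder and Wan \cite{lw} and Harvey \cite{harvey} count solutions exactly, in time that grows as a power of the characteristic. Our treatment of small characteristic and small fields adapts their trace formulas and Harvey's recurrence.

\item Low-rank tensors: Bhargava, Saraf and Volkovich \cite{bsv} decompose rank-$R$ tensors over large finite fields in randomized time doubly exponential in $R$. They remark that a single exponential is possible over $\mathbb R$ and $\mathbb C$; see also Bhargava and Shringi \cite{bs}.

\item Exceptional sections: Poonen and Slavov \cite{ps} bound the dimension of the set of bad hyperplane sections by computing a variance. Fouvry and Katz \cite{fk} use perverse sheaves to bound the dimension of the set where an exponential sum is large. We need to count exceptional points on a grid instead. The idea of bounding stalks by generically twisted cohomology is inspired by \cite{massey,sffk}.

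\item Differential equations: Bostan, Lairez and Salvy \cite{bls} compute Picard--Fuchs equations in single exponential time in characteristic $0$, using a deformation due to Dwork and Christol. We use such a deformation modulo $p$, together with an argument in the style of Stepanov \cite{stepanov}.
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item $|\F|=q=p^e$, and the field is given as $\F_p[\xi]/(\varphi)$. Its extension of degree $r$ is $K_r$. The $O^*$ notation hides factors polynomial in $\log q$.
\item An algebraic set $V\subseteq\A^n$ is \textit{defined in degree $d$} if it is the zero set of polynomials of degree $\le d$. These have coefficients in $\F$ unless we say otherwise.
\item $[x^w]g$ is the coefficient of $x^w$ in $g$. It is $0$ if $w$ has a negative entry. Intervals such as $[1,\Delta]$ consist of integers, and $0^0=1$.
\item An integer $r\ge1$ is \textit{admissible} if $r\equiv1\pmod M$. The modulus $M$ depends on the finitely many objects under discussion, and we replace it by a multiple whenever needed. In asymptotic statements about admissible $r\to\infty$, constants may depend on everything except $r$. The fields $K_r$ occur only in the analysis.
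\end{itemize}

\section{Preprocessing}\label{pre}
Theorem \ref{thm:tensor} follows from Theorem \ref{thm:main}. Row reduction of the unfoldings replaces $T$ by a concise tensor, whose CPDs can be converted to and from those of $T$ \cite[Section 2]{yang}. If a side of the new tensor is longer than $R$, we reject. Otherwise, the definition of a CPD is a system of degree $D$ in at most $N$ unknowns.

For Theorem \ref{thm:main}, we first reduce the number of equations. Let $m_0$ be the least positive integer with $2^{m_0}>\binom{m_0d+n}{n}$. Since $\binom{md+n}{n}\le(3(md/n+1))^n$, we have $m_0=O(n\log d)$. The next lemma uses the zero-pattern argument of \cite{rbg}.

\begin{lemma}\label{few}
Let $g_1,\dots,g_{m_0},f$ have degree $\le d$. For some $s\in\{0,1\}^{m_0}$, the polynomials $g_i+s_if$ have the same common zeros in $\F^n$ as $g_1,\dots,g_{m_0},f$.
\end{lemma}
\begin{proof}
Otherwise, each $s$ has a point $x_s$ with $f(x_s)\ne0$ and $g_i(x_s)=-s_if(x_s)$ for all $i$. The polynomial $\prod_i(g_i+(1-s_i)f)$ is nonzero at $x_{s'}$ exactly when $s'=s$. This gives $2^{m_0}$ linearly independent polynomials of degree $\le m_0d$, a contradiction.
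\end{proof}

A given $s$ works exactly when the system $\{g_i+s_if=0\text{ for all }i,\ yf=1\}$ has no solution in $\F^{n+1}$. So we can absorb the input equations one at a time, each by $2^{m_0}=d^{O(n)}$ calls to a solver for $m_0+1$ equations. It therefore suffices to prove Theorem \ref{thm:main} for $m=O(n\log d)$.

\section{Point counts}
Fix a prime $\ell\ne p$ and an identification $\Ql\cong\mathbb C$. Cohomology is taken over $\overline\F$. For a linear form $\lambda$, let $\cL_\lambda$ be its Artin--Schreier sheaf with respect to a fixed nontrivial additive character. We use the following published facts.
\begin{enumerate}[(F1)]
\item If $W$ is geometrically irreducible of dimension $j$ over $\F$, then $|W(K_r)|=q^{jr}+O(q^{(j-1/2)r})$ \cite{langweil}.

\item $|V(K_r)|=\sum\pm\alpha^r$, summed over the Frobenius eigenvalues on $H_c^*(V,\Ql)$. Each $|\alpha|$ is an integer power of $\sqrt q$. Direct images with compact support of mixed complexes are mixed \cite{deligne}.

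\item There is an absolute constant $c_0$ with the following property. If $V\subseteq\A^n$ is defined in degree $d\ge2$ over $\overline\F$, and $\lambda$ is a linear form (possibly $0$), then
\[\sum_i\dim H^i_c(V,\cL_\lambda)\le B(n,d):=d^{c_0n}.\]
This follows from \cite[Theorem 12]{katzbetti}. The exponent there is $n$ plus the number of equations, and over $\overline\F$ we can replace the equations by $n+1$ generic linear combinations.

\item Extension by zero from an affine open subset of $\A^k$ preserves perversity. A simple mixed perverse sheaf over $\F$ is pure, and is the direct image of a geometrically simple perverse sheaf over some $K_t$ \cite[4.1.3, 5.3.4, 5.3.9]{bbd}.

\item If $\cP$ is perverse on $\A^k$, then $H^i_c(\A^k,\cP\otimes\cL_\lambda)=0$ for all $i\ne0$ and all $\lambda$ in a dense open set. This holds because the Fourier transform of $\cP$ is perverse \cite[1.3.2.3]{laumon}.

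\item Let $\cP,\cP'$ be geometrically simple perverse sheaves on $\A^k$ over $\F$, pure of weight $0$, with trace functions $t_{\cP,r},t_{\cP',r}$ on $K_r^k$. As $r\to\infty$, we have $\sum_s|t_{\cP,r}(s)|^2\to1$. If $\cP,\cP'$ are not geometrically isomorphic, then $\sum_st_{\cP,r}(s)\overline{t_{\cP',r}(s)}\to0$ \cite[Theorem 1.7.2]{katzmmp}.
\end{enumerate}

The first lemma is a standard consequence of these facts. It defines the dimension $\delta(V)$ of the rational part of $V$.

\begin{lemma}\label{dim}
Let $V\subseteq\A^n$ be defined in degree $d$, and let $B=B(n,d)$. There are finitely many geometrically irreducible closed sets $W_i\subseteq V$, defined over $\F$, such that $V(K_r)=\bigcup_iW_i(K_r)$ for all admissible $r$. Put $\delta=\delta(V):=\max_i\dim W_i$, or $-\infty$ if there are no $W_i$. If $\delta\ge0$, there is an integer $1\le\nu\le B$ such that
\[\big||V(K_r)|-\nu q^{\delta r}\big|\le Bq^{(\delta-1/2)r}\quad\text{for all admissible }r,\text{ including }r=1.\]
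Moreover, $|V(\F)|\le B$ if $\delta\le0$, and $\frac12q^\delta\le|V(\F)|\le2Bq^\delta$ if $\delta\ge0$ and $q\ge4B^2$.
\end{lemma}
\begin{proof}
Consider an irreducible component of $V$ over $\F$. If it is geometrically irreducible, we keep it. Otherwise, Frobenius permutes its $t>1$ geometric components cyclically. For $r\equiv1\pmod t$, each of its $K_r$-points then lies in the intersection of these components. The intersection is defined over $\F$ and has smaller dimension, so induction gives the $W_i$.

Let $\nu$ be the number of distinct $W_i$ of dimension $\delta$. By (F1) and (F2), the quantity
\[\sum_{|\alpha|\ge q^\delta}\pm\alpha^r-\nu q^{\delta r}\]
is $o(q^{\delta r})$ for admissible $r$. For $r=1+Mj$, it has the form $\sum_\gamma c_\gamma\gamma^j$, with distinct $\gamma$ of modulus $\ge q^{\delta M}$. By inverting a Vandermonde matrix, each $c_\gamma\gamma^j$ is a fixed linear combination of consecutive terms of this sequence. Hence every $c_\gamma$ is $0$.

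Taking $\gamma=q^{\delta M}$ and using (F3) gives $\nu\le B$. The remaining eigenvalues, of which there are at most $B$, give the error term. Finally, $|V(\F)|=\nu$ when $\delta=0$.
\end{proof}

Now consider a family of algebraic sets with parameter $s\in K_r^k$. By Chebyshev's inequality, at most a fraction $|K_r|^{-h}$ of the members have a point count that is $|K_r|^{h/2}$ standard deviations from the mean. We show that a similar bound holds on an arbitrary grid $S^k$, with $|S|^{-h}$ in place of $|K_r|^{-h}$.

\begin{lemma}\label{grid}
Let $\cV\subseteq\A^k\times\A^n$ be defined in degree $d$, with fibers $\cV_s$ for $s\in\A^k$, and let $B=B(k+n,d)$. Let $\mu_r$ and $\sigma_r^2$ be the mean and variance of $|\cV_s(K_r)|$ for uniform $s\in K_r^k$. Let $S\subseteq\F$ be nonempty and $1\le h\le k$. Then all but a fraction $4^kB|S|^{-h}$ of the points $s\in S^k$ satisfy
\[|\cV_s(K_r)|=\mu_r+O\big(\sigma_r\,q^{(h-1)r/2}\big)\quad\text{for admissible }r\to\infty.\]
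\end{lemma}
\begin{proof}
Let $\phi:\cV\to\A^k$ be the projection and $\cK=R\phi_!\Ql$. The trace function of $\cK$ is $s\mapsto|\cV_s(K_r)|$. By a \textit{constituent}, we mean a simple subquotient of a perverse cohomology sheaf ${}^pH^i(\cK)$.

\textit{Stalks on the grid.} We first work over $\overline\F$. For $I\subseteq[1,k]$, consider the affine open set
\[U_I=\{s:\ s_i\notin S\text{ for all }i\in I\},\]
with inclusion $j_I$ into $\A^k$. By (F4) and (F5), we can choose $\lambda$ so that, with $\cL=\cL_\lambda$,
\begin{equation}\label{vanish}
H^i_c(U_I,\cP\otimes\cL)=0\quad\text{for all }i\ne0,\text{ all }I,\text{ and all constituents }\cP.
\end{equation}
It follows that $H^i_c(U_I,\cK\otimes\cL)=H^0_c(U_I,{}^pH^i(\cK)\otimes\cL)$, and that the dimension of this space is additive over constituents. Therefore
\begin{equation}\label{betti}
\sum_\cP\dim H^0_c(U_I,\cP\otimes\cL)\le\sum_i\dim H^i_c(\phi^{-1}U_I,\cL)\le(|S|+1)^{|I|}B.
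\end{equation}
For the last inequality, apply the excision sequence once for each $i\in I$. This bounds the middle sum by the total of the corresponding sums for the sets $\cV\cap\{s_J=a\}$, with $J\subseteq I$ and $a\in S^J$. Each of these is at most $B$ by (F3).

The constant sheaf on $\{s:s_i\in S\}$ is resolved by $j_{\{i\}!}\Ql\to\Ql$. The tensor product of these $k$ resolutions resolves the constant sheaf on $S^k$, and has $\bigoplus_{|I|=a}j_{I!}\Ql$ in degree $-a$. Tensor it with $\cP\otimes\cL$ and take cohomology with compact support. By \eqref{vanish}, the spectral sequence has only one nonzero row. So
\[\sum_{s\in S^k}\dim\mathcal H^{-a}(\cP)_s\le\sum_{|I|=a}\dim H^0_c(U_I,\cP\otimes\cL).\]
Call $s\in S^k$ \textit{bad} if $\mathcal H^{-a}(\cP)_s\ne0$ for some constituent $\cP$ and some $a\le k-h$. By \eqref{betti}, the number of bad points is at most
\[\sum_{|I|\le k-h}(|S|+1)^{|I|}B\le4^kB|S|^{k-h}.\]

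\textit{Weights.} Now we work over $\F$. The trace function of $\cK$ is a signed sum of those of its constituents. A constituent that is a direct image from $K_t$ with $t>1$ has trace function $0$ on $K_r^k$ unless $t\mid r$. So by (F4), only geometrically simple constituents contribute for admissible $r$.

Geometrically isomorphic ones differ by a constant twist, so their trace functions are proportional. Choose one representative $\cP$ of each class, twisted to have weight $0$. Include the class of $\Ql[k]$, to account for constant functions. For admissible $r$, there are then complex numbers $a_{\cP,r}$ such that
\[|\cV_s(K_r)|-\mu_r=\sum_\cP a_{\cP,r}\,t_{\cP,r}(s)\qquad(s\in K_r^k).\]
The sum of the squares of the left side is $q^{kr}\sigma_r^2$. By (F6), $|a_{\cP,r}|^2\le2q^{kr}\sigma_r^2$ for large $r$.

If $s\in S^k$ is not bad, the stalk at $s$ of every representative lies in degrees $\le-(k-h+1)$. This includes $\Ql[k]$, since $h\ge1$. As $\cP$ has weight $0$, the Frobenius eigenvalues on $\mathcal H^{-a}(\cP)_s$ have modulus $\le q^{-a/2}$. So $t_{\cP,r}(s)=O(q^{-(k-h+1)r/2})$, and the estimate follows.
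\end{proof}

\section{Algorithms}
From now on, $V\subseteq\A^n$ is the zero set of $m=O(n\log d)$ polynomials $f_i$ of degree $\le d$. Put $\Delta=md+5$, and $f_I=\prod_{i\in I}f_i$ for $I\subseteq[1,m]$. Note that $2^m$ and $\Delta^n$ are $(nd)^{O(n)}$, and that $(nd)^{O(n)}\le d^{O(n\log n)}$.

We use two thresholds, $B_1=(nd)^{c_1n}$ for the characteristic and $B_2=(nd)^{c_2n}$ for the field size. The absolute constant $c_1\ge c_0$ is fixed in Lemma \ref{ode}. The constant $c_2$ is then taken large enough for the finitely many requirements below.

Let $K\supseteq\F$ have $Q$ elements. On $K^n$, the indicator function of $V$ is $\prod_i(1-f_i^{Q-1})$. Also, $\sum_{x\in K}x^j$ is $-1$ if $j$ is a positive multiple of $Q-1$, and is $0$ otherwise. So for every polynomial $g$ of degree $\le5(Q-1)$,
\begin{equation}\label{sum}
\sum_{x\in V(K)}g(x)=(-1)^n\sum_I(-1)^{|I|}\sum_{v\in[1,\Delta]^n}[x^{(Q-1)v}]\ g\,f_I^{Q-1}.
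\end{equation}

\subsection{Slicing down to a curve}
Cutting by one hyperplane at a time would cost a factor $d^{O(n)}$ for each hyperplane. Lemma \ref{grid} lets us halve $\delta(V)$ for the same cost.

\begin{lemma}\label{slice}
Suppose $q>B_2$. In $O^*(d^{O(n\log n)})$ deterministic time, we can compute a list of pairs $(H,\pi)$ that depends only on $n,d,\F$. Here $H\subseteq\A^n$ is defined by at most $2n$ affine equations, and $\pi:\A^n\to\A^5$ is linear. For every $V$ defined in degree $d$ with $\delta(V)\ge1$, some pair has $\delta(V\cap H)=1$ and $\pi$ injective on $(V\cap H)(\F)$.
\end{lemma}
\begin{proof}
Call a pair $(H,\pi)$ \textit{$b$-good} if $1\le\delta(V\cap H)\le b$, and $\pi:\A^n\to\A^{5b}$ is a linear map that is injective on $(V\cap H)(K_r)$ for all large admissible $r$. Let $b_0$ be the power of $2$ with $n\le b_0<2n$. Then $H=\A^n$, with a coordinate inclusion $\pi$, is $b_0$-good.

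We show how to turn any pair into $d^{O(n)}$ pairs, so that if the original is $2b$-good, then one of the new pairs is $b$-good. Here $b<n$. Put $k=15b$, and fix $S\subseteq\F$ of size $\lceil(2\cdot4^kB(17n,d))^{1/b}\rceil$. Then $|S|^k=d^{O(n)}$. For a family defined in degree $d$ in at most $17n$ variables, Lemma \ref{grid} with $h=b$ gives its estimate for at least half of $S^k$.

We parametrize Toeplitz matrices by their diagonals, ignoring unused coordinates of $s\in\A^k$. Recall that if $A$ is a uniform Toeplitz matrix over a finite field and $y\ne0$, then $Ay$ is uniform.

\textit{Cutting.} Let $V'=V\cap H$ and $c=\max\{0,\delta(V')-b\}\le b$. If $c=0$, put $V''=V'$. Otherwise, let $s$ specify a $c\times10b$ Toeplitz matrix $A_s$ and a vector $a_s\in\A^c$, and consider
\[\cV_s=\{x\in V':\ A_s\pi(x)=a_s\}.\]
Since $\pi$ is injective, the events $x\in\cV_s$ for $x\in V'(K_r)$ are pairwise independent, each with probability $q^{-cr}$. So $\mu_r=\Theta(q^{br})$ and $\sigma_r^2\le\mu_r$. By Lemma \ref{grid}, some $s\in S^k$ has
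\[|\cV_s(K_r)|=\mu_r+O(q^{(b-1/2)r})=\Theta(q^{br}).\]
Then $V''=\cV_s$ has $\delta(V'')=b$.

\textit{Shrinking the map.} Now let $s$ specify a $5b\times10b$ Toeplitz matrix $A_s$, and consider
\[\cV_s=\{(x,x')\in V''\times V'':\ A_s\pi(x-x')=0\}.\]
We have $|\cV_s(K_r)|=|V''(K_r)|+C_r(s)$, where $C_r(s)$ counts the pairs with $x\ne x'$. The maximum of $C_r$ is $O(q^{2br})$, and its mean is $O(q^{2br}q^{-5br})$. Hence $\sigma_r^2=O(q^{-br})$. By Lemma \ref{grid}, some $s\in S^k$ has $C_r(s)=O(q^{-r/2})$, so $C_r(s)=0$ for large admissible $r$. Thus $A_s\pi$ is injective on $V''(K_r)$.

The algorithm tries every $c\in[0,b]$ and every choice of the two grid points. After $\log_2b_0$ rounds, the list contains a $1$-good pair, and fewer than $b_0$ equations have been added to each pair. Injectivity over $K_r$ implies injectivity over $\F$.
\end{proof}

It remains to handle one slice, which we again call $V$. A \textit{curve test} is a deterministic algorithm, taking $V$ and $\pi$ as input, such that:
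\begin{itemize}
\item it accepts only if $V(\F)\ne\emptyset$;
\item it accepts whenever $\delta(V)=1$ and $\pi$ is injective on $V(\F)$.
\end{itemize}

\subsection{Large characteristic}
Write $u=x_1$ and $x'=(x_2,\dots,x_n)$, and let $\lambda$ be a linear form in $x'$ over $\F$. With a new variable $t$, put $F_I=(t-\lambda(x'))f_I(u,x')$. For $Q=q^r$, define
\[\Sigma_Q(u,t)=(-1)^{n-1}\sum_I(-1)^{|I|}\sum_{v\in[1,\Delta]^{n-1}}[x'^{\,(Q-1)v}]\,F_I^{Q-1}\ \in\F[u,t].\]
Applying \eqref{sum} to a fiber of $x_1$ gives
\begin{equation}\label{fiber}
\Sigma_Q(u_0,t)=\sum_{x\in V(K_r),\ x_1=u_0}(t-\lambda(x'))^{Q-1}\qquad(u_0\in K_r).
\end{equation}
This polynomial is too large to compute, but we can compute a differential equation for it.

\begin{lemma}\label{ode}
Suppose $p>B_1$. In $O^*((nd)^{O(n)})$ deterministic time, we can compute a nonzero operator $L=\sum_iL_i(u,t)\partial_t^i$ such that $L\Sigma_Q=0$ for every power $Q$ of $q$. Its order and the degrees of the $L_i\in\F[u,t]$ are at most $B_1$.
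\end{lemma}
\begin{proof}
First fix one term $[x'^{\,w}]F^a$ of $\Sigma_Q$, where $F=F_I$, $a=Q-1$ and $w=(Q-1)v$. Introduce a variable $z$, and put
\[y=(z,x'),\qquad b=(a,w),\qquad \Phi=zF,\qquad \theta_l=y_l\,\partial/\partial y_l.\]
Define an $\F[u,t]$-linear map $\Lambda:\F[u,t][y]\to\F[u,t]$ by
\[\Lambda(z^ix'^{\,\alpha})=a(a-1)\cdots(a-i+1)\,[x'^{\,w-\alpha}]F^{a-i},\]
which is read as $0$ for $i>a$. Our term is $\Lambda(1)$. For a monomial $g=z^ix'^{\,\alpha}$, the definition gives $\Lambda(gzF)=(a-i)\Lambda(g)$. Applying $x_l\,\partial/\partial x_l$ to $F^{a-i}$ gives $\Lambda(gz\,x_l\,\partial F/\partial x_l)=(w_l-\alpha_l)\Lambda(g)$. We can apply $\partial_t$ in the same way. So for every monomial $g$ in $y$ and every $l$,
\begin{equation}\label{parts}
\Lambda(\theta_lg+g\,\theta_l\Phi-b_lg)=0,\qquad\partial_t\Lambda(g)=\Lambda(g\,\partial_t\Phi).
\end{equation}
These relations involve $b$ only modulo $p$. Since $b\equiv-(1,v)$, they do not depend on $Q$.

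\textit{Deformation.} Let $E=\Delta+2<p$ and $\Gamma=-\frac1E\sum_ly_l^E$. Working modulo $\eps^p$, put
\[\Lambda_\eps(g)=\Lambda\Big(g\sum_{j<p}\frac{(\eps\Gamma)^j}{j!}\Big).\]
Then \eqref{parts} gives
\[\eps\,\Lambda_\eps(g\,y_l^E)=\Lambda_\eps(\theta_lg+g\,\theta_l\Phi-b_lg),\qquad\partial_t\Lambda_\eps(g)=\Lambda_\eps(g\,\partial_t\Phi).\]
Since $\deg_y\Phi<E$, the first relation lowers the degree in $y$ at the cost of one factor $\eps$. By induction on $|\alpha|$, it expresses $\eps^{|\alpha|}\Lambda_\eps(y^\alpha)$ as a combination of the $\Lambda_\eps(y^\beta)$ with $\beta\in[0,E-1]^n$. The coefficients lie in $\F[u,t,\eps]$ and have degree $\le E|\alpha|$. We tabulate these expressions for the $(nd)^{O(n)}$ exponents with $|\alpha|\le\kappa:=(n+1)E$. This covers all monomials of $y^\beta\partial_t\Phi$.

Stack the values $\Lambda_\eps(y^\beta)$, for all $\beta$ and all terms $(I,v)$, into a vector $X$ of length $\rho=2^m\Delta^{n-1}E^n$. The second relation and the table give a matrix $\Omega$ over $\F[u,t,\eps]$, of degree $O(E\kappa)$ and independent of $Q$, such that
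\[\eps^\kappa\partial_tX\equiv\Omega X\pmod{\eps^p}.\]

\textit{Elimination.} There is a row vector $\omega_0$ with entries in $\{0,\pm1\}$ such that $\omega_0X\equiv\Sigma_Q\pmod\eps$. Put $\omega_{i+1}=\eps^\kappa\partial_t\omega_i+\omega_i\Omega$. Then $\eps^{\kappa i}\partial_t^i(\omega_0X)\equiv\omega_iX\pmod{\eps^p}$.

By Cramer's rule, there is a nontrivial relation $\sum_{i=0}^\rho h_i\omega_i=0$, where the $h_i\in\F[u,t,\eps]$ have degree $O(\rho^2E\kappa)$. We find one by solving a linear system for the coefficients of the $h_i$. The nonzero operator $\widetilde L=\sum_ih_i\eps^{\kappa i}\partial_t^i$ annihilates $\omega_0X$ modulo $\eps^p$. Its order and degree are $(nd)^{O(n)}$; we fix $c_1$ so that these bounds and $E$ are at most $B_1$.

Write $\widetilde L=\eps^jL+O(\eps^{j+1})$ with $L\ne0$. Since $j<p$, we can compare coefficients of $\eps^j$, which gives $L\Sigma_Q=0$.
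\end{proof}

Let $P_\lambda(u,t)\ne0$ be the leading coefficient of $L$.

\begin{lemma}\label{sing}
Suppose $p>B_1$ and $\delta(V)=1$. Let $W$ be a curve among the $W_i$ of Lemma \ref{dim}, on which $x_1$ is not constant. Then $P_\lambda(x_1,\lambda(x'))$ vanishes on $W$.
\end{lemma}
\begin{proof}
Exclude the finitely many $u_0\in\overline\F$ for which the hyperplane $x_1=u_0$ contains one of the curves $W_i$. Let $r$ be admissible, $Q=q^r$, and $u_0\in K_r$ not excluded. The set $V\cap\{x_1=u_0\}$ has boundedly many points over $K_{rr'}$ for admissible $r'$. So by Lemma \ref{dim} over the field $K_r$, its set $Z$ of $K_r$-points has $|Z|\le B(n,d)\le B_1<p$.

Let $n_\gamma$ be the number of $x\in Z$ with $\lambda(x')=\gamma$. For $\gamma\in K_r$, we have $(t-\gamma)^{Q-1}=(t^Q-\gamma)/(t-\gamma)$. So \eqref{fiber} becomes
\[\Sigma_Q(u_0,t)=t^Qg_0-g_1,\qquad g_0=\sum_\gamma\frac{n_\gamma}{t-\gamma},\quad g_1=\sum_\gamma\frac{n_\gamma\gamma}{t-\gamma}.\]
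Let $j$ be the order of $L$, and set $u=u_0$ in $L$. Since $\partial_tt^Q=0$, we get $t^QLg_0=Lg_1$. After multiplication by $\prod_{n_\gamma>0}(t-\gamma)^{j+1}$, both $Lg_0$ and $Lg_1$ become polynomials of degree at most $B_1+(B_1+1)B_1$. Once $Q$ exceeds this bound, we must have $Lg_0=0$.

The coefficient of $(t-\gamma)^{-j-1}$ in $Lg_0$ is $(-1)^jj!\,n_\gamma P_\lambda(u_0,\gamma)$. Both $j$ and $n_\gamma$ are less than $p$, so $P_\lambda(u_0,\lambda(x'))=0$ for all $x\in Z$. As $r\to\infty$, this covers infinitely many points of $W$, by (F1).
\end{proof}

We now assemble these plane projections into a parametrization. We then apply Kayal's theorem \cite{kayal}: given $G,J\in\F[u,t]$, one can decide deterministically, in time polynomial in their degrees and $\log q$, whether some point of $\F^2$ has $G=0$ and $J\ne0$.

\begin{lemma}\label{large}
If $p>B_1$ and $q>B_2$, there is a curve test that takes $O^*((nd)^{O(n)})$ time.
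\end{lemma}
\begin{proof}
We run the following procedure once with each coordinate in the role of $u=x_1$. Regard $P_\lambda$ as a polynomial in $t$ over $\F(u)$. Its roots are separable over $\F(u)$, since its degree is less than $p$.

We build Galois-stable sets $Z_i\subseteq\overline{\F(u)}^{\,i-1}$ of at most $B_1$ candidates for $(x_2,\dots,x_i)$. Let $Z_1$ consist of the empty tuple. Given $Z_{i-1}$, put
\[Z'=Z_{i-1}\times\{\text{roots of }P_{x_i}\}.\]
Find $\tau\in\F$ such that $\lambda=\sum_{l=2}^i\tau^{l-2}x_l$ is injective on $Z'$. At most $nB_1^4$ values of $\tau$ fail. Then set
\[Z_i=\{z\in Z':\ P_\lambda(u,\lambda(z))=0\}.\]
At the last step, we also discard every $z\in Z_n$ for which some $f_l(u,z)\ne0$. If a set becomes empty, this run fails.

\textit{Representation.} We store $Z_i$ in Kronecker's form. Let $G\in\F[u][t]$ be the primitive squarefree polynomial with roots $\lambda(Z_i)$. It divides $P_\lambda$. Let $a_l\in\F[u]$ be the leading coefficient of $P_{x_l}$, and put
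\[Y_l=a_l\sum_{z\in Z_i}z_l\,\frac{G}{t-\lambda(z)}\in\F(u)[t].\]
Then $z_l$ is the value of $Y_l/(a_l\,\partial_tG)$ at $t=\lambda(z)$.

At every place of $\F(u)$, extended to the algebraic closure, multiplicativity of the Gauss norm gives $|a_lz_l|\le|P_{x_l}|$ and $|G/(t-\lambda(z))|\le|G|$. So $|Y_l|\le|P_{x_l}||G|$. Hence $Y_l\in\F[u,t]$ and $\deg_uY_l\le2B_1$, and the degree bounds do not grow with $i$.

Each step is therefore linear algebra over $\F(u)$, with entries of degree $\poly(B_1)$, in the coordinate ring of $Z'$, which has dimension $\le B_1^2$. For example, $\lambda$ is injective on $Z'$ exactly when its minimal polynomial has full degree, and passing to $Z_i$ is a gcd computation.

\textit{Decision.} For the final $G$, put $J=\partial_tG\prod_la_l$. We accept if Kayal's algorithm reports a point of $\F^2$ with $G=0$ and $J\ne0$. Consider the map
\begin{equation}\label{param}
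(u,t)\mapsto\Big(u,\ \frac{Y_2}{a_2\,\partial_tG},\ \dots,\ \frac{Y_n}{a_n\,\partial_tG}\Big).
\end{equation}
Substituting it into any $f_l$ and multiplying by $J^d$ gives a polynomial divisible by $G$, by Gauss's lemma. So the map sends any such point to $V(\F)$.

Conversely, suppose $\delta(V)=1$. In some run, $x_1$ is not constant on a curve $W$ among the $W_i$. Let $(u,\zeta)$ be the generic point of $W$. By Lemma \ref{sing} and induction, $(\zeta_2,\dots,\zeta_i)\in Z_i$ for all $i$. So the geometrically irreducible plane curve with generic point $(u,\lambda(\zeta))$ lies in $G=0$ but not in $J=0$. By (F1), the set $\{G=0,\ yJ=1\}\subseteq\A^3$ has $\delta\ge1$. It is defined in degree $O(nB_1)$ and $q>B_2$, so it has at least $q/2$ points over $\F$ by Lemma \ref{dim}. Hence we accept.
\end{proof}

\subsection{Small characteristic}
When $p\le B_1$, we can afford time polynomial in $p$. Expanding $f_I^{p-1}$ would cost about $p^n$, so we use Harvey's deformation recurrence \cite{harvey} instead.

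\begin{lemma}\label{coef}
Let $F\in\Z[\xi][x_1,\dots,x_k]$ have degree $\le E$ in $x$, where $E\ge2$. Any coefficient $[x^w]F^a$ can be computed deterministically in time polynomial in $a$, $(kE)^k$ and the bit length of $F$, with coefficients stored densely in $\xi$.
\end{lemma}
\begin{proof}
Homogenize $F$ to degree $E$ with a variable $x_0$, and extend $w$ accordingly. Let $\Gamma=\sum_{l=0}^kx_l^E$, $\Phi_i=F^i\Gamma^{a-i}$ and $\theta_l=x_l\,\partial/\partial x_l$. For $i<a$, applying $\theta_l$ to $F^{i+1}\Gamma^{a-i}$ gives
\[(a-i)E\,[x^{v-Ee_l}]\Phi_{i+1}=[x^v]\big(v_lF-(i+1)\theta_lF\big)\Phi_i\qquad(v\in\Z^{k+1}),\]
where $e_l$ is a unit vector.

Let $h=(k+1)E$. Consider the set of exponents $w+he_0-\alpha$ with $\alpha\ge0$ and $|\alpha|=h$. It contains $w$, and it has at most $(h+1)^k$ elements. Each such $\alpha$ has an entry $\alpha_l\ge E$. Taking $v=w+he_0-\alpha+Ee_l$ expresses the corresponding coefficient of $\Phi_{i+1}$ through coefficients of $\Phi_i$ with exponents in the same set.

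The nonzero coefficients of $\Phi_0$ are multinomial coefficients, and $a$ steps bring us to $\Phi_a=F^a$. All stored values are coefficients of some $\Phi_i$, so they have polynomial bit length.
\end{proof}

The same bound applies to a product $\prod_lg_l^{a_l}$ of a constant number of powers. We take the coefficient of $\prod_lz_l^{a_l}$ in $(\sum_lz_lg_l)^{\sum a_l}$, and divide by a multinomial coefficient. For polynomials over $\F$, we lift to $\Z[\xi]$ and reduce at the end.

\begin{lemma}\label{small}
If $p\le B_1$ and $q>B_2$, there is a curve test that takes $O^*((nd)^{O(n)})$ time. In the same time, we can compute any one of the sums
\[\Pi(\beta)=\sum_{x\in V(\F)}\pi(x)^\beta,\qquad\beta\in[0,q-1]^5.\]
\end{lemma}
\begin{proof}
The test accepts if some $\Pi(\beta)\ne0$, which implies $V(\F)\ne\emptyset$. If $\delta(V)=1$, then $V(\F)\ne\emptyset$ by Lemma \ref{dim}. If $\pi$ is also injective on $V(\F)$, then some $\Pi(\beta)\ne0$, because these monomials span all functions on $\F^5$.

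Write $\beta=\sum_{i<e}p^i\beta_i$ with $\beta_i\in[0,p-1]^5$. Then
\[\pi^\beta f_I^{q-1}=\prod_{i<e}g_{I,i}(x_1^{p^i},\dots,x_n^{p^i}),\]
where $g_{I,i}$ is $\pi^{\beta_i}f_I^{p-1}$ with its coefficients raised to the power $p^i$. It has degree $\le(p-1)\Delta$.

Let $\psi(\sum c_wx^w)=\sum c_{pw}x^w$. The operator $h\mapsto\psi(g_{I,i}h)$ preserves the span of the monomials $x^v$ with $v\in[0,\Delta]^n$. Its matrix $M_{I,i}$ has entries $[x^{pv-v'}]g_{I,i}$, which Lemma \ref{coef} computes. Since $\psi(g(x^p)h)=g(x)\psi(h)$, we have
\[[x^{(q-1)v}]\,\pi^\beta f_I^{q-1}=[x^v]\,\psi^e(x^v\pi^\beta f_I^{q-1})=(M_{I,e-1}\cdots M_{I,0})_{v,v}.\]
By \eqref{sum}, $\Pi(\beta)$ is a fixed linear function of the tuple $(M_{I,e-1}\cdots M_{I,0})_I$. This computes any one sum.

To test all $\beta$ at once, we proceed as in \cite{rs}. For $i=0,\dots,e-1$, we maintain a basis for the span of the tuples $(M_{I,i}\cdots M_{I,0})_I$, over all choices of $\beta_0,\dots,\beta_i$. This span has dimension at most $2^m(\Delta+1)^{2n}$. The next span is obtained by multiplying the basis by the $p^5$ tuples that correspond to the next digit. At the end, we evaluate the linear function on the basis.
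\end{proof}

\subsection{Small fields}
When $q\le B_2$, we count the solutions exactly, by a variant of the trace formula in \cite{harvey}.

\begin{lemma}\label{count}
If $q\le B_2$, then $|V(\F)|$ can be computed deterministically in $(nd)^{O(n)}$ time.
\end{lemma}
\begin{proof}
By exhaustive search, find a binary quadratic form whose only zero in $\F^2$ is the origin. Combining the $f_i$ with this form along a balanced binary tree gives one polynomial $f$, of degree $\le2md$, whose zeros in $\F^n$ are $V(\F)$.

Let $k=ne+1$, so that $p^k>q^n$. Lift $\varphi$ to a monic integer polynomial, and lift $f$ to the ring $(\Z/p^k)[\xi]/(\varphi)$. Let $\mathcal T$ be the set of the $q$ solutions of $x^q=x$ in this ring; it maps bijectively to $\F$. The value $(1-f(x)^{(q-1)k})^k$ is $1$ if $p\mid f(x)$, and $0$ otherwise. So its sum over $\mathcal T^n$ is $|V(\F)|$ modulo $p^k$, which determines $|V(\F)|$.

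The sum $\sum_{x\in\mathcal T}x^j$ is $q$ for $j=0$, is $q-1$ if $j$ is a positive multiple of $q-1$, and is $0$ otherwise. So we only need the coefficients $[x^{(q-1)v}]f^{(q-1)ki}$, for $i\in[0,k]$ and $v\in[0,2mdk^2]^n$. Since $k=O(n^2\log(nd))$, there are $(nd)^{O(n)}$ of them. Lemma \ref{coef} computes each in $(nd)^{O(n)}$ time.
\end{proof}

\subsection{The full algorithm}
Algorithm \ref{alg} combines these steps.

\begin{algorithm}
\caption{Decision algorithm for Theorem \ref{thm:main}}\label{alg}
\begin{algorithmic}[1]
\Require $V$ is given by $O(n\log d)$ equations of degree $\le d$ in $n$ variables
\Ensure returns whether $V(\F)\ne\emptyset$
\Function{solvable}{$V$}
\State $V\gets V\times\A^1$;\quad $n\gets n+1$
\If{$q\le B_2$}
\State \Return whether $|V(\F)|>0$ \Comment{Lemma \ref{count}}
\EndIf
\For{each pair $(H,\pi)$ listed by Lemma \ref{slice}}
\If{the curve test accepts $(V\cap H,\pi)$} \Comment{Lemma \ref{large} if $p>B_1$, else Lemma \ref{small}}
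\State \Return \textbf{true}
\EndIf
\EndFor
\State \Return \textbf{false}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Algorithm \ref{alg} accepts only if there is a solution. Conversely, if there is a solution, then the added variable ensures $\delta(V)\ge1$. So when $q>B_2$, Lemma \ref{slice} supplies a slice that the curve test accepts. There are $d^{O(n\log n)}$ slices, and each test takes $O^*((nd)^{O(n)})$ time. Together with Section \ref{pre}, this proves the claim about deciding.

Now suppose a solution exists. If $q\le B_2$, we fix the variables one at a time, using Lemma \ref{count}. Otherwise, we make repeated passes over the slices, with one random trial for each slice, until a trial produces a point that satisfies the equations. It suffices to give a trial that takes $O^*((nd)^{O(n)})$ expected time, and succeeds with probability $(nd)^{-O(n)}$ on a slice $V$ with $\delta(V)=1$. Recall that roots of univariate polynomials over $\F$ can be found in zero-error polynomial time.

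If $p>B_1$, then in each run of Lemma \ref{large} we choose a uniform $u_0\in\F$, find the roots of $G(u_0,t)$, and apply \eqref{param}. In the right run, at least $q/2$ points have $G=0$ and $J\ne0$, and at most $B_1$ of them lie over each $u_0$. So the trial succeeds with probability $\ge1/(2B_1)$.

If $p\le B_1$, let $B=B(n,d)$ and $\lambda_\tau=\sum_l\tau^{l-1}x_l$, where $\tau$ ranges over a fixed set of $65nB^2$ elements of $\F$. Two distinct points have the same value of $\lambda_\tau$ for fewer than $n$ values of $\tau$. By Lemma \ref{dim}, $q/2\le|V(\F)|\le2Bq$. So some $\lambda_\tau$ identifies fewer than $q^2/16$ ordered pairs of distinct points of $V(\F)$. Again by Lemma \ref{dim}, each fiber of $\lambda_\tau$ on $V(\F)$ has size at most $B$ or at least $q/2$. Hence all its fibers have size at most $B$, and the fiber $Z$ over a uniform value is nonempty with probability $\ge1/(2B)$.

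Some $\lambda_{\tau'}$ is injective on $Z$. By Lemma \ref{small}, we can compute $\sum_{x\in Z}\lambda_{\tau'}(x)^j$ and $\sum_{x\in Z}x_l\lambda_{\tau'}(x)^j$ for $0\le j<2B$. By Pad\'e approximation at $t=\infty$, these determine the rational functions
\[\sum_{x\in Z}\frac1{t-\lambda_{\tau'}(x)}\qquad\text{and}\qquad\sum_{x\in Z}\frac{x_l}{t-\lambda_{\tau'}(x)}.\]
Their poles and residues give the points of $Z$. The trial does this for all pairs $(\tau,\tau')$.
\end{proof}

\section{Conclusion}
Solvability of polynomial equations over a finite field, and hence tensor rank, can be decided deterministically with a near-linear exponent and with polynomial dependence on $\log|\F|$. The constants in the exponent are large, and we have not implemented the algorithm.

Several questions remain. The first is whether the factor $\log n$ in the exponent can be removed. For tensors, it would also be valuable to recover two features of \cite{yang}: polynomial space, and an exponent governed by $R-n_0$ rather than $R$. Finally, we use randomness to output a solution. Removing it for general systems would give deterministic polynomial-time square roots modulo a prime.

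\end{document}
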